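\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Eb}{\bar{\mathcal{E}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Affine minorants in Dykstra splitting]{Affine minorants and a short
convergence proof for the distributed Dykstra's algorithm with
subdifferentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

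\begin{abstract}
Pang proved that a distributed Dykstra's algorithm on time-varying graphs
converges when some of the functions are accessed through subgradients,
whether or not the dual problem has a solution. We give a short proof of the
whole theorem. Each dual variable is read as the slope of an affine minorant.
Ascent, boundedness and optimality of the limit then come from evaluating one
identity at different points. The synchronization assumptions of the original
proof are not needed: one cut per function in each cycle is enough.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $(\V,\mathcal{E})$ be a finite connected graph whose vertex $i$ holds a
closed convex function $f_i:\R^m\to\R\cup\{\infty\}$ and a point
$[\xb]_i\in\R^m$. The vertices can talk only to their neighbors, and have to
solve
\begin{equation}\label{eq:original}
\min_{u\in\R^m}\ \sum_{i\in\V}\big[f_i(u)+\tfrac12\|u-[\xb]_i\|^2\big].
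\end{equation}
Our subject is the convergence theorem \cite[Theorem 3.19]{Pan18b} for the
distributed Dykstra's algorithm applied to this problem.

\subsection{Dykstra's algorithm and its distributed form}

Dykstra's algorithm \cite{Dyk83} finds the nearest point in an intersection of
closed convex sets. It is block coordinate ascent on a dual problem
\cite{Han88,GM89}, and its primal iterates converge even if the dual supremum
is not attained \cite{BD86,GM89}. Pang carried the proof of \cite{GM89} over
to sums of functions in \cite{Pan17}, and to problem \eqref{eq:original} on
time-varying graphs in \cite{Pan18a}. In \cite{Pan18b} he allowed functions for
which only values and subgradients are available, by replacing them with lower
models that are revised as the algorithm runs.

The sequels \cite{Pan18c,Pan18d} obtain rates under further hypotheses, such as
dual attainment and bounded dual iterates. They quote the first three parts of
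the convergence theorem and refer to \cite{Pan18b} for the proof. We know of no
other proof of the theorem.

\subsection{Bundle methods and lower models}

The model update in \cite{Pan18b} is the cut aggregation of Kiwiel
\cite{Kiw83}. For one function and a fixed proximal center, there is a
classical argument for such updates, found in Correa and Lemar\'echal
\cite{CL93}: strong convexity forces the steps to zero, and Lipschitz
continuity then forces the model error to zero. We adapt this argument. The
device of keeping one lower bound per summand and minimizing their sum is also
known, for instance from the incremental method MISO \cite{Mai15,LMH15}.

\subsection{Main contribution of this paper}

We prove all of \cite[Theorem 3.19]{Pan18b}, stated below as
Theorem~\ref{thm:main}, from a completion of the square \eqref{eq:identity}
and a Lipschitz estimate \eqref{eq:error}. The point is that every step of the
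algorithm, of either kind, exchanges some affine minorants for ones that are at
least as large \emph{at the new iterate}. This removes the following parts of
the original proof.
\begin{enumerate}
\item Ascent in a bundle step was a separate result
\cite[Proposition 3.16]{Pan18b}. It used Moreau's decomposition, and needed the
proximal center to have stayed fixed since the previous visit to the vertex.
Here one inequality covers all steps, and the center may move.
\item The bound on the dual variables was proved by contradiction, using
auxiliary proximal problems and an auxiliary dual function. Here it holds
because a bundle step does not increase Lipschitz constants.
\item The decay of the model error was proved by a second contradiction, using
a quantitative analysis of the one-function method \cite[Lemma 2.3]{Pan18b}.
Here the error is at most a constant times the distance traveled in the cycle.
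\item The identification of the limit involved a second family of errors, for
the conjugates, and a linear regularity estimate for the consensus constraints.
Neither appears here.
\end{enumerate}
We keep the choice of subsequence from \cite{BD86}, as well as the duality gap
bound and the passage to the limit by lower semicontinuity from
\cite{GM89,Pan17}. These steps are short, and are proved in full.

\subsection{Other contributions of this paper}

Our hypothesis on the order of the updates is weaker than the original one
(Remark~\ref{rem:assumption}). We also show that the model error tends to zero
without any growth condition on the dual variables.

\subsection{Notation}

Bold letters denote vectors in $\mathbf{X}:=[\R^m]^{|\V|}$ and functions on
$\mathbf{X}$, and $[\bu]_i\in\R^m$ is the $i$-th component of $\bu$. We write
$\delta_C$ for the indicator function of $C$, and $h^*$ for the conjugate of
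$h$. Apart from first order optimality conditions, we use two textbook facts.
First, if $h$ is proper, closed and convex, then so is $h^*$, and Fenchel's
inequality $\langle z,u\rangle-h^*(z)\le h(u)$ holds, with equality when
$u\in\partial h^*(z)$ \cite[Theorems 12.2 and 23.5]{Roc70}. Second, a convex
function from $\R^m$ to $\R$ is Lipschitz on bounded sets
\cite[Theorem 10.4]{Roc70}.

\section{The bundle step for one function}

Let $f,g:\R^m\to\R$ be convex with $g\le f$; we call $g$ a \emph{model} of $f$.
Given a point $a$, a subgradient $s\in\partial f(a)$ and a center $r\in\R^m$,
the bundle step forms a cut $c$, a new point $b$ and a new model $g^+$ by
\begin{equation}\label{eq:bundle}
\begin{aligned}
c(u)&:=f(a)+\langle s,u-a\rangle,\\
b&:=\argmin_u\ \big[\max\{g,c\}(u)+\tfrac12\|u-r\|^2\big],\\
g^+(u)&:=\max\{g,c\}(b)+\langle r-b,u-b\rangle.
\end{aligned}
\end{equation}
No relation between $a$ and $r$ is assumed.

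\begin{lem}\label{lem:bundle}
(One bundle step) The step \eqref{eq:bundle} has these properties.
\begin{enumerate}
\item[(a)] $g^+\le f$ and $g^+(b)\ge g(b)$.
\item[(b)] If $f$ and $g$ are $L$-Lipschitz on an open ball $U$ containing $a$
and $b$, then $g^+$ is $L$-Lipschitz, and
\begin{equation}\label{eq:error}
f(y)-g^+(y)\le 2L\big(\|b-a\|+\|y-b\|\big)\quad\text{for all }y\in U.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The optimality of $b$ says that $r-b\in\partial\max\{g,c\}(b)$. So
$g^+\le\max\{g,c\}\le f$, and the first inequality is an equality at $b$. This
gives (a).

If a function is $L$-Lipschitz on $U$, its subgradients at points of $U$ have
norm at most $L$. Thus $\|s\|\le L$, so $\max\{g,c\}$ is $L$-Lipschitz on $U$,
and so $\|r-b\|\le L$. Since $g^+(b)\ge c(b)$ and $c(a)=f(a)$, we get
\[
(f-g^+)(y)\le(f-c)(b)+2L\|y-b\|\le 2L\|b-a\|+2L\|y-b\|.\qedhere
\]
\end{proof}

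\begin{rem}
(The constant term of $g^+$) Line 4 of \cite[Algorithm 3.10]{Pan18b} prints
$g(b)$ where \eqref{eq:bundle} has $\max\{g,c\}(b)$. The maximum is what is
meant. It is used in \cite[Algorithm 2.1]{Pan18b}, and the derivation of
Algorithm 3.10 asks that the new model preserve both the minimizer and the
optimal value of the subproblem. With $g(b)$ the theorem would be false: for
one vertex with $f=0$, $g=-1$ and $a=r=0$, the model error would equal $1$
forever.
\end{rem}

\section{Convergence of the distributed Dykstra's algorithm}

The setting is that of \cite{Pan18b}. The vertices are partitioned into sets
$\V_1,\dots,\V_4$, and $f_i$ is real valued for $i\in\V_3\cup\V_4$. The
functions indexed by $\V_4$ are handled through models, and all others are used
exactly. The distinction between $\V_1$ (general functions) and $\V_2$
(indicator functions) plays no role here.

Let $\Eb:=\mathcal{E}\times\{1,\dots,m\}$. For $\alpha=((i,j),k)\in\Eb$, let
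$H_\alpha$ be the subspace of those $\bu\in\mathbf{X}$ for which $[\bu]_i$ and
$[\bu]_j$ have the same $k$-th coordinate, and put
$\ff_\alpha:=\delta_{H_\alpha}$. The intersection $D$ of all the $H_\alpha$ is
the diagonal of $\mathbf{X}$. A set $\Eb'\subset\Eb$ \emph{connects} $\V$ if
$\bigcap_{\alpha\in\Eb'}H_\alpha=D$. For $i\in\V$, put
$\ff_i(\bu):=f_i([\bu]_i)$. Sums over $\alpha$ run over $\Eb\cup\V$ unless
marked otherwise. Problem \eqref{eq:original} amounts to minimizing
\[
P(\bu):=\tfrac12\|\bu-\xb\|^2+\ff(\bu),\qquad\text{where }
\ff:=\sum_\alpha\ff_\alpha,
\]
and the dual objective, a function of $\bz=\{\bz_\alpha\}_\alpha$, is
\begin{equation}\label{eq:dual}
F(\bz):=\tfrac12\|\xb\|^2-\tfrac12\Big\|\xb-\sum_\alpha\bz_\alpha\Big\|^2
-\sum_\alpha\ff_\alpha^*(\bz_\alpha).
\end{equation}

\subsection{Description of the algorithm}

The algorithm runs in cycles $n=1,2,\dots$ of $\bar w$ steps each. After step
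$w$ of cycle $n$, it holds dual variables $\bz_\alpha^{n,w}\in\mathbf{X}$ and,
for $i\in\V_4$, models $f_{i,n,w}:\R^m\to\R$. We put
$\ff_{i,n,w}(\bu):=f_{i,n,w}([\bu]_i)$ for $i\in\V_4$, and
$\ff_{\alpha,n,w}:=\ff_\alpha$ for all other $\alpha$. Let $F_{n,w}$ be the
function \eqref{eq:dual} with each $\ff_\alpha$ replaced by $\ff_{\alpha,n,w}$,
and write
\begin{gather*}
\bv_H^{n,w}:=\sum_{\alpha\in\Eb}\bz_\alpha^{n,w},\qquad
\bv_A^{n,w}:=\sum_\alpha\bz_\alpha^{n,w},\\
\bx^{n,w}:=\xb-\bv_A^{n,w},\qquad
\phi^{n,w}:=F_{n,w}(\bz^{n,w}).
\end{gather*}

\begin{alg}\label{alg:main}
(Distributed Dykstra's algorithm \cite[Algorithms 3.5 and 3.10]{Pan18b})
Start from any $\bv_H^{1,0}\in D^\perp$, any vectors $\bz_i^{1,0}$ vanishing
outside their $i$-th components ($i\in\V$), and any real valued convex models
$f_{i,1,0}\le f_i$ ($i\in\V_4$). Cycle $n$ is as follows.
\begin{enumerate}
\item[01] Pick a set $\Eb_n\subset\Eb$ that connects $\V$.
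\item[02] Split $\bv_H^{n,0}$ into a sum of vectors
$\bz_\alpha^{n,0}\in H_\alpha^\perp$, $\alpha\in\Eb_n$, of norm at most
$C_1\|\bv_H^{n,0}\|$. Put $\bz_\alpha^{n,0}:=0$ for
$\alpha\in\Eb\setminus\Eb_n$.
\item[03] For $w=1,\dots,\bar w$, pick a nonempty set
$S_{n,w}\subset\Eb_n\cup\V$ and take one of the following steps. The variables
and models that a step does not assign keep their values.
\begin{itemize}
\item \emph{Bundle step}, if $S_{n,w}\subset\V_4$. For each $i\in S_{n,w}$,
apply \eqref{eq:bundle} to
\[
f=f_i,\quad g=f_{i,n,w-1},\quad a=[\bx^{n,w-1}]_i,\quad
r=[\xb-\bv_H^{n,w-1}]_i.
\]
Put $f_{i,n,w}:=g^+$, and let $\bz_i^{n,w}$ have $i$-th component $r-b$ and all
other components zero.
\item \emph{Block step}, otherwise. Let
$\{\bz_\alpha^{n,w}\}_{\alpha\in S_{n,w}}$ be any minimizer of
\[
\tfrac12\Big\|\xb-\sum_{\alpha\notin S_{n,w}}\bz_\alpha^{n,w-1}
-\sum_{\alpha\in S_{n,w}}\bz_\alpha\Big\|^2
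+\sum_{\alpha\in S_{n,w}}\ff_{\alpha,n,w}^*(\bz_\alpha).
\]
\end{itemize}
\item[04] Carry $\bv_H$, the $\bz_i$ for $i\in\V$, and the models over from
$(n,\bar w)$ to $(n+1,0)$.
\end{enumerate}
\end{alg}

Line 02 is possible with a fixed constant $C_1$, since
$\sum_{\alpha\in\Eb_n}H_\alpha^\perp=D^\perp$ and there are finitely many
choices of $\Eb_n$. As in \cite{Pan18b}, we study an infinite run of the
algorithm, so the minima in its block steps are understood to be attained.

Each $\bz_i^{n,w}$ vanishes outside its $i$-th component. A block step
preserves this because the conjugate of a function of $[\bu]_i$ alone is
infinite at all other vectors. Hence in a bundle step
\begin{equation}\label{eq:x-is-b}
[\bx^{n,w}]_i=r-(r-b)=b\quad\text{for each }i\in S_{n,w}.
\end{equation}

\begin{assumption}\label{assu}
(Feasibility and order of updates)
\begin{enumerate}
\item $P$ is finite at some point.
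\item $\bigcup_{w=1}^{\bar w}S_{n,w}=\Eb_n\cup\V$ for all $n\ge1$.
\item In each cycle $n\ge2$, each $i\in\V_4$ takes part in a bundle step.
\end{enumerate}
\end{assumption}

\begin{rem}\label{rem:assumption}
(Comparison with \cite{Pan18b}) Conditions (1) and (2) are hypotheses of the
original theorem. In place of (3), \cite[Assumption 3.11]{Pan18b} requires
$S_{n,1}=\V_4$ for all $n\ge2$, which implies (3). It also places two
restrictions on when the edges at a vertex of $\V_4$ may be used.
\end{rem}

\subsection{Dual variables as affine minorants}

Define
\[
\ell_\alpha^{n,w}(\bu):=\langle\bz_\alpha^{n,w},\bu\rangle
-\ff_{\alpha,n,w}^*(\bz_\alpha^{n,w}).
\]
By Fenchel's inequality, $\ell_\alpha^{n,w}\le\ff_{\alpha,n,w}$. A step changes
this function only if it selects $\alpha$. Until a vertex is first selected,
its function may be identically $-\infty$, and then $\phi^{n,w}=-\infty$ too.

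\begin{lem}\label{lem:minorants}
(Affine minorants) Let $P$ be finite at some point. For all $n$, $w$ and
$\bu\in\mathbf{X}$,
\begin{gather}
\tfrac12\|\bu-\xb\|^2+\sum_\alpha\ell_\alpha^{n,w}(\bu)
=\phi^{n,w}+\tfrac12\|\bu-\bx^{n,w}\|^2,\label{eq:identity}\\
\phi^{n,w}\le F(\bz^{n,w})\le P(\bu)-\tfrac12\|\bu-\bx^{n,w}\|^2.
\label{eq:gap}
\end{gather}
If $w\ge1$ and $\alpha\in S_{n,w}$, then $\ell_\alpha^{n,w}$ is real valued and
\begin{equation}\label{eq:touch}
\ell_\alpha^{n,w}(\bx^{n,w})=\ff_{\alpha,n,w}(\bx^{n,w})
\ge\ff_{\alpha,n,w-1}(\bx^{n,w})\ge\ell_\alpha^{n,w-1}(\bx^{n,w}).
\end{equation}
\end{lem}

\begin{proof}
Since $\sum_\alpha\bz_\alpha^{n,w}=\xb-\bx^{n,w}$, both sides of
\eqref{eq:identity} expand to
\[
\tfrac12\|\bu\|^2-\langle\bx^{n,w},\bu\rangle+\tfrac12\|\xb\|^2
-\sum_\alpha\ff_{\alpha,n,w}^*(\bz_\alpha^{n,w}).
\]
The same identity with $\ff_\alpha$ in place of $\ff_{\alpha,n,w}$, together
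with Fenchel's inequality, gives the second inequality in \eqref{eq:gap}. The
first holds because $\ff_{\alpha,n,w}\le\ff_\alpha$ by
Lemma~\ref{lem:bundle}(a), and conjugation reverses order.

The last inequality in \eqref{eq:touch} is Fenchel's. In a bundle step,
$\ff_{\alpha,n,w}$ is affine with slope $\bz_\alpha^{n,w}$, so it equals
$\ell_\alpha^{n,w}$, and the middle inequality is Lemma~\ref{lem:bundle}(a)
with \eqref{eq:x-is-b}. In a block step, the models do not change, and
optimality in the variable $\bz_\alpha$ reads
$\bx^{n,w}\in\partial\ff_{\alpha,n,w}^*(\bz_\alpha^{n,w})$. This is the case of
equality in Fenchel's inequality, with both sides finite.
\end{proof}

\subsection{The convergence theorem and its proof}

For $\alpha\in\Eb_n\cup\V$, let $p(n,\alpha)$ be the last $w$ with
$\alpha\in S_{n,w}$. The iterate and the model error at that step are
\[
\by_\alpha^n:=\bx^{n,p(n,\alpha)},\qquad
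E_{\alpha,n}:=\ff_\alpha(\by_\alpha^n)
-\ff_{\alpha,n,p(n,\alpha)}(\by_\alpha^n)\ge0,
\]
where the subtracted term is finite by Lemma~\ref{lem:minorants}. An index
$\alpha\in\Eb\setminus\Eb_n$ is not selected in cycle $n$, so
$\bz_\alpha^{n,w}=0$ and $\ell_\alpha^{n,w}=0$ for all $w$. For such an index
we set $p(n,\alpha):=\bar w$ and $E_{\alpha,n}:=0$.

\begin{thm}\label{thm:main}
(Convergence; cf.\ \cite[Theorem 3.19]{Pan18b}) Under Assumption~\ref{assu},
every run of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{n=1}^\infty\sum_{w=1}^{\bar w}
\|\bv_A^{n,w}-\bv_A^{n,w-1}\|^2<\infty$, and $F_{n,\bar w}(\bz^{n,\bar w})$ is
nondecreasing in $n$.
\item[(ii)] The vectors $\bv_A^{n,w}$ are bounded uniformly in $n$ and $w$.
\item[(iii)] So are the vectors $\bz_i^{n,w}$ for $i\in\V_3\cup\V_4$.
\item[(iv)] $E_{\alpha,n}=0$ for $\alpha\notin\V_4$, and
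$\lim_{n\to\infty}E_{i,n}=0$ for $i\in\V_4$.
\end{enumerate}
Assume in addition that, for some constants $A$ and $B$,
\begin{equation}\label{eq:growth}
\sum_\alpha\|\bz_\alpha^{n,\bar w}\|\le A\sqrt n+B\quad\text{for all }n\ge1.
\end{equation}
Then the following hold as well.
\begin{enumerate}
\item[(v)] Along some subsequence $\{n_k\}$, the vectors $\bv_A^{n_k,\bar w}$
converge to a limit $\bv_A^*$, and
\[
\lim_{k\to\infty}\big\langle\bv_A^{n_k,\bar w}-\bv_A^{n_k,p(n_k,\alpha)},
\bz_\alpha^{n_k,\bar w}\big\rangle=0\quad\text{for all }\alpha\in\Eb\cup\V.
\]
\item[(vi)] The point $\bx^*:=\xb-\bv_A^*$ is the minimizer of $P$, and for
each $w\in\{0,\dots,\bar w\}$,
\[
\lim_{n\to\infty}F_{n,w}(\bz^{n,w})=\lim_{n\to\infty}F(\bz^{n,w})
=P(\bx^*)=\tfrac12\|\bv_A^*\|^2+\ff(\xb-\bv_A^*).
\]
Moreover, $\lim_{n\to\infty}\bx^{n,w}=\bx^*$ for each such $w$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $d_n:=\sum_{w=1}^{\bar w}\|\bx^{n,w}-\bx^{n,w-1}\|$ be the distance
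traveled in cycle $n$.

\textbf{Proof of (i):} For $\alpha\in\Eb$, the conjugate
$\ff_\alpha^*=\delta_{H_\alpha^\perp}$ vanishes at every $\bz_\alpha^{n,w}$.
Hence lines 04 and 02 give $\bx^{n+1,0}=\bx^{n,\bar w}$ and
$\phi^{n+1,0}=\phi^{n,\bar w}$. Every vertex is selected in the first cycle, so
by Lemma~\ref{lem:minorants} all $\ell_\alpha^{n,w}$ and $\phi^{n,w}$ are
finite for $n\ge2$. For such $n$, write \eqref{eq:identity} at the times
$(n,w)$ and $(n,w-1)$, both with $\bu=\bx^{n,w}$. By \eqref{eq:touch}, the
first left side is at least the second. Therefore
\[
\phi^{n,w}\ge\phi^{n,w-1}+\tfrac12\|\bx^{n,w}-\bx^{n,w-1}\|^2.
\]
In view of \eqref{eq:gap}, the values $\phi^{n,w}$ with $n\ge2$, taken in the
order in which they are generated, increase to a limit
\begin{equation}\label{eq:limit}
\phi^\infty\le\inf P<\infty.
\end{equation}
Summing the increments proves (i). By the Cauchy--Schwarz inequality, we also
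get $\sum_nd_n^2<\infty$, and in particular $d_n\to0$.

\textbf{Proof of (ii):} Fix $\bu$ with $P(\bu)<\infty$. For $n\ge2$,
\[
\tfrac12\|\bu-\bx^{n,w}\|^2\overset{\eqref{eq:gap}}{\le}P(\bu)-\phi^{n,w}
\le P(\bu)-\phi^{2,0}.
\]

\textbf{Proof of (iii):} By (ii), some open ball $U\subset\R^m$ contains all
the points $[\bx^{n,w}]_i$. Let $L$ be a common Lipschitz constant on $U$ for
the $f_i$ with $i\in\V_3\cup\V_4$ and for the starting models. By
Lemma~\ref{lem:bundle}(b), \eqref{eq:x-is-b} and induction, all the models
$f_{i,n,w}$ with $i\in\V_4$ are $L$-Lipschitz on $U$. Whenever
$i\in\V_3\cup\V_4$ is selected, the equality in \eqref{eq:touch} shows that
$\bz_i^{n,w}\in\partial\ff_{i,n,w}(\bx^{n,w})$, so $\|\bz_i^{n,w}\|\le L$. At
other times $\bz_i$ does not change.

\textbf{Proof of (iv):} For $\alpha\notin\V_4$ we have
$\ff_{\alpha,n,w}=\ff_\alpha$, so $E_{\alpha,n}=0$. Let $i\in\V_4$ and $n\ge2$,
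and let $q\le p(n,i)$ be the last bundle step of cycle $n$ that selects $i$.
Then $f_{i,n,p(n,i)}=f_{i,n,q}$, and Lemma~\ref{lem:bundle}(b) for step $q$
gives
\[
0\le E_{i,n}\overset{\eqref{eq:error}}{\le}
2L\big(\|\bx^{n,q}-\bx^{n,q-1}\|+\|\bx^{n,p(n,i)}-\bx^{n,q}\|\big)
\le2Ld_n\to0.
\]

\textbf{Proof of (v):} Since $\sum_nd_n^2<\infty$ and $\sum_n1/n=\infty$, we
have $\sqrt n\,d_n\to0$ along a subsequence. By (ii), we may assume that
$\bv_A^{n,\bar w}$ converges along it. By \eqref{eq:growth}, each inner product
in (v) is at most $d_{n_k}(A\sqrt{n_k}+B)$ in absolute value, and this tends to
zero.

\textbf{Proof of (vi):} Pass to a further subsequence on which $\Eb_{n_k}$ is
a fixed set $\Eb'$, and let $J:=\Eb'\cup\V$. As $\Eb'$ connects $\V$, we have
$\sum_{\alpha\in J}\ff_\alpha=\ff$. Let $n=n_k$. For $\alpha\notin J$ we have
$\ell_\alpha^{n,\bar w}=0$. For $\alpha\in J$, the affine function
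$\ell_\alpha^{n,\bar w}=\ell_\alpha^{n,p(n,\alpha)}$ takes the value
$\ff_\alpha(\by_\alpha^n)-E_{\alpha,n}$ at $\by_\alpha^n$, by \eqref{eq:touch}.
So \eqref{eq:identity} with $\bu=\bx^{n,\bar w}$ reads
\[
\phi^{n,\bar w}=\tfrac12\|\bx^{n,\bar w}-\xb\|^2+\sum_{\alpha\in J}
\Big[\ff_\alpha(\by_\alpha^n)-E_{\alpha,n}
+\big\langle\bz_\alpha^{n,\bar w},\bx^{n,\bar w}-\by_\alpha^n\big\rangle\Big].
\]
Let $k\to\infty$. The last two terms in the bracket tend to zero by (iv) and
(v). Also $\bx^{n,\bar w}\to\bx^*$, and $\by_\alpha^n\to\bx^*$ because
$\|\by_\alpha^n-\bx^{n,\bar w}\|\le d_n$. Each $\ff_\alpha$ is lower
semicontinuous, so $\phi^\infty\ge P(\bx^*)$. By \eqref{eq:limit}, the point
$\bx^*$ minimizes the strongly convex function $P$, and $\phi^\infty=P(\bx^*)$.
Finally, for all $n$ and $w$,
\[
\phi^{n,w}\overset{\eqref{eq:gap}}{\le}F(\bz^{n,w})
\overset{\eqref{eq:gap}}{\le}\phi^\infty-\tfrac12\|\bx^*-\bx^{n,w}\|^2.
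\]
Since $\phi^{n,w}\to\phi^\infty$ along the whole sequence, it follows that
$F(\bz^{n,w})\to P(\bx^*)$ and $\bx^{n,w}\to\bx^*$.
\end{proof}

\begin{rem}
(Updating one index at a time) Condition \eqref{eq:growth} is the same
hypothesis as in \cite{Pan18b}. It is automatic if every $S_{n,w}$ is a
singleton, which Assumption~\ref{assu} allows for any size of $\V_4$. This is
the easiest case of the argument for \cite[Proposition 3.20]{Pan18b}. Each step
then moves one dual variable, by the distance $\|\bx^{n,w}-\bx^{n,w-1}\|$. So
$\bv_H^{n,0}$ and the $\bz_i^{n,\bar w}$ with $i\in\V$ are within
$d_1+\dots+d_n=O(\sqrt n)$ of their starting values, and
$\|\bz_\alpha^{n,\bar w}\|\le C_1\|\bv_H^{n,0}\|+d_n$ for $\alpha\in\Eb$.
\end{rem}

\section{Conclusion}

In terms of affine minorants, block steps and bundle steps obey the same
inequality \eqref{eq:touch}, and the convergence theorem of \cite{Pan18b}
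follows from the identity \eqref{eq:identity}. The only extra work caused by
the subdifferentiable functions is Lemma~\ref{lem:bundle}. Since that lemma
holds for any proximal center, the vertices may take their cuts at any time in
a cycle.

\begin{thebibliography}{LMH15}

\bibitem[BD86]{BD86}
J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the
intersection of convex sets in Hilbert spaces}, Advances in Order Restricted
Statistical Inference, Lecture Notes in Statistics 37, Springer, 1986, 28--47.

\bibitem[CL93]{CL93}
R. Correa and C. Lemar\'echal, \emph{Convergence of some algorithms for convex
minimization}, Math. Programming \textbf{62} (1993), 261--275.

\bibitem[Dyk83]{Dyk83}
R.L. Dykstra, \emph{An algorithm for restricted least squares regression},
J. Amer. Statist. Assoc. \textbf{78} (1983), 837--842.

\bibitem[GM89]{GM89}
N. Gaffke and R. Mathar, \emph{A cyclic projection algorithm via duality},
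Metrika \textbf{36} (1989), 29--54.

\bibitem[Han88]{Han88}
S.-P. Han, \emph{A successive projection method}, Math. Programming
\textbf{40} (1988), 1--14.

\bibitem[Kiw83]{Kiw83}
K.C. Kiwiel, \emph{An aggregate subgradient method for nonsmooth convex
minimization}, Math. Programming \textbf{27} (1983), 320--341.

\bibitem[LMH15]{LMH15}
H. Lin, J. Mairal and Z. Harchaoui, \emph{A universal catalyst for first-order
optimization}, arXiv:1506.02186, 2015.

\bibitem[Mai15]{Mai15}
J. Mairal, \emph{Incremental majorization-minimization optimization with
application to large-scale machine learning}, SIAM J. Optim. \textbf{25}
(2015), 829--855.

\bibitem[Pan17]{Pan17}
C.H.J. Pang, \emph{Dykstra splitting and an approximate proximal point
algorithm for minimizing the sum of convex functions}, arXiv:1709.09499, 2017.

\bibitem[Pan18a]{Pan18a}
C.H.J. Pang, \emph{Distributed deterministic asynchronous algorithms in
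time-varying graphs through Dykstra splitting}, arXiv:1804.11223, 2018.

\bibitem[Pan18b]{Pan18b}
C.H.J. Pang, \emph{Subdifferentiable functions and partial data communication
in a distributed deterministic asynchronous Dykstra's algorithm},
arXiv:1806.07734, 2018.

\bibitem[Pan18c]{Pan18c}
C.H.J. Pang, \emph{Linear and sublinear convergence rates for a
subdifferentiable distributed deterministic asynchronous Dykstra's algorithm},
arXiv:1807.00110, 2018.

\bibitem[Pan18d]{Pan18d}
C.H.J. Pang, \emph{Convergence rate of distributed Dykstra's algorithm with
sets defined as level sets of convex functions}, arXiv:1809.09512, 2018.

\bibitem[Roc70]{Roc70}
R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
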